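\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\Lt}[1]{\|#1\|_{L_2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\bf Instance-optimal replay: Exact risk for stochastic variational inequalities with a Markovian buffer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
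\maketitle

\begin{abstract}
We study stochastic variational inequalities (VIs) when $B$ samples of a Markov chain are stored in a buffer and the algorithm may evaluate the operator $T\le B$ times. Nakul, Li and Pananjady analyzed multiscale experience replay (MER) in this model. They asked whether its deterministic error can be made optimal, and what the best instance-dependent stochastic error is. Under weaker assumptions, and with no knowledge of the mixing time $\tau$, we obtain linear dependence on the condition number and a stochastic error of order $1/T+\tau/B$, with no logarithm and no bias floor. For strongly monotone problems with a differentiable solution map, we then determine the asymptotically optimal risk, including its constant, as a function of $T$, $B$ and the autocovariance of the noise. The lower bound uses Gaussian noise with the given autocovariance and covers all adaptive replay rules. It is attained by learning short replay patterns from the buffer. Every fixed replay gap can miss this optimum by an arbitrarily large factor.
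\end{abstract}

\section{Introduction}
Many problems in optimization, game theory, statistics and reinforcement learning (RL) can be written as variational inequalities (VIs). For a closed convex set $X\subseteq\RR^n$ and an operator $F:X\to\RR^n$, one seeks $x^*\in X$ with
\begin{equation}\label{eq:vi}
\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in X.
\end{equation}
We suppose that a solution exists and that, for some $0<\mu\le L$ and all $x,y\in X$,
\begin{equation}\label{eq:basic}
\|F(x)-F(y)\|\le L\|x-y\|,\qquad \langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2 .
\end{equation}
The second condition is called generalized strong monotonicity. We write $\kappa=L/\mu$. Unmarked norms are Euclidean or operator norms, $\|U\|_{L_p}=(\EE\|U\|^p)^{1/p}$, and $\Pi_Z$ is the projection onto $Z$.

With exact evaluations, the extragradient method \cite{Kor} reaches accuracy $\epsilon$ in $O(\kappa\log(1/\epsilon))$ steps, which is the optimal order \cite{Nem}. Optimal methods are also known for unbiased stochastic oracles \cite{KLL1}, including oracles with state-dependent noise \cite{JLZ}.

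\subsection{Stochastic VIs with dependent data}
We observe $F$ through a stochastic operator with $F(x)=\EE_{\xi\sim\pi}\tF(x,\xi)$. The samples $\xi_1,\xi_2,\dots$ follow a Markov chain with stationary law $\pi$ and mixing time $\tau$, so evaluations are biased given the past. Error bounds consist of a deterministic error, which describes how the initial point is forgotten, and a stochastic error.

In the worst case, linear dependence on $\kappa$ is obtained by skipping samples \cite{KLL2} or by randomized batching \cite{Bez}. Both methods are tuned with $\tau$, and the number of evaluations in the latter is proportional to $\tau$. The method of \cite{Sol} has no $\tau$ in its deterministic error, but it needs every sample operator to be strongly monotone and its stochastic error is quadratic in $\tau$. Methods that do not use $\tau$ are available for minimization \cite{DL} and for temporal difference learning \cite{LSBV}.

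Instance-dependent theory is most developed for independent data \cite{DR,DDJ,Kha,JP}. For Markovian data, matching upper and lower bounds are known for linear problems \cite{Mou,LLP}. These results measure cost by the length of the trajectory, so the question of which samples to use does not arise.

\subsection{Memory buffers and experience replay}
Experience replay \cite{Lin,Nag} stores samples and processes them in an order chosen by the algorithm. We use the static buffer model of Nakul, Li and Pananjady \cite{NLP}. The buffer holds $\xi_1,\dots,\xi_B$. A \emph{call} at $(x,t)$ returns $\tF(x,\xi_t)$, and the algorithm, which sees the buffer only through calls, may make $T\le B$ of them.

An epoch of their MER algorithm runs stochastic approximation on $T$ samples with replay gap $g=B/T$. Their main theorem bounds its mean squared error, once $B$ is large enough, by an expression of the form
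\begin{equation}\label{eq:mer}
(D^2+1)\exp\Big(\frac{-c\mu^2T}{(1+\tau_M/g)(\zeta^2+\bar L^2)}\Big)
+\frac{C_M\rho^{\tau_M+g-1}}{\mu}
+\frac{(1+\tau_M/g)\log T}{\mu^2T}\big(\sigma^2+\|F(x^*)\|^2\big),
\end{equation}
where we have dropped prefactors and one nonnegative term. Here $D$ bounds the initial distance, $\sigma$ and $\zeta$ are the additive and multiplicative noise levels, $\bar L\ge L$ includes a samplewise Lipschitz constant, and $\tau_M,\rho,C_M$ are mixing parameters. The algorithm does not need $\tau_M$.

The first term in \eqref{eq:mer} is quadratic in the condition number. The second does not tend to zero when $T$ grows and $g$ is fixed. The third is a worst-case quantity. The paper \cite{NLP} closes with two problems: to make the deterministic error optimal, and to find instance-dependent lower bounds for the buffer model together with algorithms that attain them.

The second problem is related to experimental design with correlated errors \cite{DPZ}. For estimating a scalar mean, equal spacing is classically optimal under convex or positive autoregressive correlations \cite{Haj,Taga}, and the choice of the gap is studied in \cite{Owen}. In a VI the noise is vector valued, its correlations are unknown and may have any sign, and they must be measured at the unknown point $x^*$.

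\subsection{Contributions and organization}
We address both problems. None of our algorithms uses a noise or mixing parameter.
\begin{enumerate}
\item Under weaker assumptions than those of \cite{NLP}, Theorem~\ref{thm:worst} reaches squared error $\epsilon$ with $O\big((\kappa+\zeta^2/\mu^2)\log(D^2/\epsilon)+\sigma^2/(\mu^2\epsilon)\big)$ calls. The middle term of \eqref{eq:mer}, the factor $\log T$, and the dependence on $\bar L$ and $\|F(x^*)\|$ all disappear.
\item For strongly monotone $F$, Theorem~\ref{thm:track} identifies the leading stochastic error at finite sample sizes. It holds on every closed convex set and needs no differentiability.
\item Our main result, Theorem~\ref{thm:exact}, gives a functional $V(T,B)$ of the instance, an algorithm with risk $(1+o(1))V(T,B)$, and a matching lower bound for all adaptive algorithms. Both bounds are uniform over $B\ge T$, and the chain need not be reversible. Corollary~\ref{cor:gap} shows that no choice of replay gap comes within a universal constant of $V(T,B)$.
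\end{enumerate}
Section~\ref{sec:ex} introduces examples and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:theory} states the results, which Section~\ref{sec:cons} applies to the examples. Proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} discusses what remains open.

\section{Illustrative examples}\label{sec:ex}
The first two examples are those of \cite{NLP}. In all three, $X=\RR^n$ and the chain is stationary.

\subsection{Generalized linear models (GLMs)}
Let $\xi_t=(a_t,y_t)$ with $y_t=f(a_t^\top x^*)+v_t$. The covariates form a Markov chain with $\|a_t\|\le D_a$ and $\Sigma_a=\EE a_ta_t^\top\succ0$. The $v_t$ are i.i.d., independent of the covariates, centered, and have variance $\sigma_v^2>0$. The link $f$ is continuously differentiable with $0<\mu_f\le f'\le L_f$. For $\tF(x,\xi_t)=a_t(f(a_t^\top x)-y_t)$, the operator $F$ is strongly monotone with $\mu=\mu_f\lambda_{\min}(\Sigma_a)$, and $L=L_fD_a^2$.

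\subsection{Policy evaluation in reinforcement learning}
Let $\xi_t=(s_t,s_{t+1},r_t)$ be the transitions of a Markov reward process with discount $\gamma<1$, bounded rewards and bounded features $\psi$. Assume $\Sigma_\psi=\EE\psi(s_t)\psi(s_t)^\top\succ0$. The projected Bellman equation corresponds to
\[
\tF(x,\xi_t)=\big(\langle\psi(s_t)-\gamma\psi(s_{t+1}),x\rangle-r_t\big)\psi(s_t).
\]
Here $F$ is affine and strongly monotone, with $\mu=(1-\gamma)\lambda_{\min}(\Sigma_\psi)$ and $L=(1+\gamma)\lambda_{\max}(\Sigma_\psi)$ \cite{LLP}.

\subsection{Persistent and oscillating noise}\label{sec:osc}
Let $n=2$, $p\in(0,1)$ and $\tF(x,\xi_t)=x+\xi_t$, where $\xi_t$ is a centered Gaussian autoregression with
\[
\EE\,\xi_{t+k}\xi_t^\top=\diag\big(p^{|k|},\ (-p)^{|k|}/(1-p)\big).
\]
The first coordinate is best averaged over distant samples. The second nearly cancels over adjacent samples.

\section{Multiscale and patterned replay}\label{sec:alg}
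We assume that a number $D$ with $\|x^*\|<D/2$ is known, and put $X_0=\{x\in X:\|x\|\le D/2\}$. A \emph{grid} with origin $s$, gap $g$ and length $T$ is the list of positions $s+g,\dots,s+Tg$.

Our basic solver is the extragradient method with growing batches, in the spirit of \cite{Ius,Ayb}. As in \cite{LLP}, part of each batch is discarded. The schedule gives every batch size a share of the grid, so the smallest safe size need not be known.

\begin{algo}[Multiscale extragradient replay]\label{alg:one}
The input is a compact convex set $Z$, a stochastic operator $\widetilde G$, a grid of length $T$, and an integer $P\ge1$. The grid is consumed from left to right. The routine $\mathrm{Batch}_b(x)$ discards the next $b$ positions and averages $\widetilde G(x,\xi_t)$ over the following $b$. A \emph{round} consists of $K=\lceil32\kappa\rceil$ steps
\[
y\leftarrow\Pi_Z\big(x-\tfrac1{2L}\mathrm{Batch}_b(x)\big),\qquad
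x\leftarrow\Pi_Z\big(x-\tfrac1{2L}\mathrm{Batch}_b(y)\big).
\]
Start from $x=\Pi_Z(0)$ and let $j=\lfloor\log_2(T/(20K))\rfloor$. For the levels $i=j,j-1,\dots,0$ (none if $j<0$), perform
\[
n_i=\big\lceil 2^i/(i+1)^2\big\rceil+2^i\,\one\{i=\lceil\log_2P\rceil\}
\]
rounds with $b=2^{j-i}$. Return $x$.
\end{algo}
Since $\sum_in_i2^{-i}\le\pi^2/6+3<5$, at most $20K2^j\le T$ positions are consumed, and half of them are evaluated. The input $P$ is the number of halvings of the squared error that the user asks for.

The next procedure spends most of its calls at one point and then recenters the operator, as in variance reduction \cite{JZ,Fro}. A \emph{design} is a family $W=(W_t)_{t\in I}$ of $n\times n$ matrices with $\sum_tW_t=\Id$. We also view $W$ as an $n\times n|I|$ matrix.

\begin{algo}[Anchored replay]\label{alg:two}
The input is a pilot point $\bar x\in X_0$, a design $W$, and a grid with origin $s\ge\max I$. Compute
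\[
\wh F=\sum_{t\in I}W_t\tF(\bar x,\xi_t),\qquad d=\|\bar x-\Pi_X(\bar x-\wh F/L)\|.
\]
Return the output of Algorithm~\ref{alg:one} on this grid, with
\[
Z=\{x\in X:\|x-\bar x\|\le3\kappa d\},\qquad \widetilde G(x,\xi)=\tF(x,\xi)-\tF(\bar x,\xi)+\wh F .
\]
\end{algo}

The last algorithm learns the design. Write $[m]=\{1,\dots,m\}$. For a matrix sequence $\Gamma(\cdot)$ and a finite set $I$ of integers, let $\Gamma_I$ be the block matrix $(\Gamma(t-u))_{t,u\in I}$. Let $E_I$ be a column of $|I|$ identity blocks.

\begin{algo}[Patterned replay]\label{alg:three}
Set $M=\lceil T^{3/4}\rceil$, $\ell=\lceil(\log T)^{1/3}\rceil$, $m=\ell^2$ and $P=1$. We take $T$ large enough for the steps below to fit in the budget.
\begin{enumerate}
\item Run Algorithm~\ref{alg:one} on $X_0$ and the positions $1,\dots,M$, once for $\tF$ and once for each $\tF+T^{-1/4}e_i$, $i\in[n]$. Call the outputs $\bar x$ and $\bar x_i$. Let $\wh H$ have columns $T^{1/4}(\bar x_i-\bar x)$.
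\item Evaluate $Y_t=\tF(\bar x,\xi_t)$ for $2M<t\le3M$, and let $\bar Y$ be the average. For $0\le k<m$ put
\[
\wh\Gamma(k)=\wh\Gamma(-k)^\top=\frac1M\sum_{t=2M+1}^{3M-k}(Y_{t+k}-\bar Y)(Y_t-\bar Y)^\top .
\]
\item A \emph{pattern} is a nonempty set $A\subseteq[m]$. Let $\wh J(\omega)=\sum_A\omega_AE_A^\top\wh\Gamma_A^{-1}E_A$. Find the least-norm minimizer $\wh\omega$ of $\wh\Phi(\omega)=\tr(\wh H\wh J(\omega)^{-1}\wh H^\top)$ over
\[
\Omega=\Big\{\omega\ge0:\ \tfrac T2\le\sum_A\omega_A|A|\le T-(n+3)M,\quad(m+\ell)\sum_A\omega_A\le B-5M\Big\}.
\]
\item From position $4M+1$ on, lay down consecutive windows of length $m+\ell$, assigning $\lfloor\wh\omega_A\rfloor$ of them to pattern $A$. In each such window, select the positions given by $A$ and give them the weights $\wh J(\lfloor\wh\omega\rfloor)^{-1}E_A^\top\wh\Gamma_A^{-1}$. This defines a design $W$.
\item If $\Omega$ is empty, a matrix to be inverted is not positive definite, or $\|W\|_F^2>(\log T)/T$, use instead equal weights on the $\lfloor T/2\rfloor$ positions following $4M$.
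\item Run Algorithm~\ref{alg:two} with $\bar x$, $W$ and the last $M$ positions of the buffer. Project its output onto $X_0$.
\end{enumerate}
\end{algo}
This takes at most $T$ calls. Step 3 is an approximate design problem in the sense of \cite{KW}. It is convex and has fewer than $2^m=T^{o(1)}$ variables. As with MER, any of these algorithms can be run for successive budgets $T=2^k$, at twice the total cost.

\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions and shorthand notation}
Let $\cF_t=\sigma(\xi_1,\dots,\xi_t)$, with $\cF_0$ trivial. For an integer $\tau\ge1$, put
\[
\Delta_t(x)=\tF(x,\xi_t)-F(x),\qquad\eps_t=\Delta_t(x^*),\qquad\varphi(u)=2^{-\lfloor u/\tau\rfloor}.
\]
Conditions \eqref{eq:vi} and \eqref{eq:basic} are in force throughout. The theorems use only the assumptions below, and not the Markov property itself.

\begin{assumption}\label{as:ball}
We have $\|x^*\|<D/2$, and $D,L,\mu$ are known.
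\end{assumption}
\begin{assumption}[Noise and mixing]\label{as:mix}
There are $\sigma,\zeta\ge0$ such that, whenever $0\le s\le r\le t$ and $t\ge s+\tau$, every bounded $\cF_s$-measurable $x\in X$ satisfies
\[
\Lt{\EE[\Delta_t(x)\mid\cF_r]}\le\varphi(t-r)\big(\sigma+\zeta\Lt{x-x^*}\big).
\]
\end{assumption}
For comparison, \cite{NLP} assumes that $\tF(\cdot,\xi)$ is $(\bar L-L)$-Lipschitz and that, almost surely for $t>s$ and $x,y\in X$,
\begin{equation}\label{eq:old}
\begin{gathered}
\tr\cov(\Delta_t(x)\mid\cF_s)\le\tfrac12\big(\sigma^2+\zeta_0^2\|x-x^*\|^2\big),\qquad
\|\EE[\eps_t\mid\cF_s]\|\le C_M\rho^{t-s-1},\\
\|\EE[\Delta_t(x)-\Delta_t(y)\mid\cF_s]\|\le C_B\rho^{t-s-1}\|x-y\|,
\end{gathered}
\end{equation}
where $\sigma>0$ and $\rho\in(0,1)$. By Lemma~\ref{lem:old}, \eqref{eq:old} alone implies Assumption~\ref{as:mix} with
\begin{equation}\label{eq:tau}
\zeta=\max\{\zeta_0,\mu\},\qquad
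\tau=1+\Big\lceil\frac{\log(2\max\{1,C_M/\sigma,C_B/\mu\})}{\log(1/\rho)}\Big\rceil .
\end{equation}
Apart from constants and rounding, this is their $\tau_M$ with $C_M/\sigma$ in place of $C_M/\mu$ inside the logarithm.

We define an effective sample size $N$ and an effective number of rounds $R$ by
\[
\frac1N=\frac1T+\frac\tau B,\qquad
\frac1R=\frac\kappa T+\frac{\tau\kappa\log_2(2\kappa)}B+\frac{\zeta^2}{\mu^2N}.
\]
Below, $c$ and $C$ are positive universal constants, $\gtrsim$ hides a sufficiently large universal constant, and
\[
\cE(R)=2^{-cR/\log^2(2+R)\,-\,P\cdot\one\{P\le cR\}} .
\]

\subsection{Convergence guarantees}
\begin{theorem}\label{thm:worst}
Suppose Assumptions~\ref{as:ball} and \ref{as:mix} hold, and let $1\le T\le B$. Run Algorithm~\ref{alg:one} on $X_0$ and $\tF$, using the grid with origin $0$, gap $\lfloor B/T\rfloor$ and length $T$. Its output satisfies
\[
\EE\|\wh x-x^*\|^2\le CD^2\cE(R)+\frac{C\sigma^2}{\mu^2}\Big(\frac1T+\frac\tau B\Big).
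\]
In particular, for $0<\epsilon\le D^2$ and $P=\lceil\log_2(2CD^2/\epsilon)\rceil$, the error is at most $\epsilon$ as soon as
\[
T\gtrsim\Big(\kappa+\frac{\zeta^2}{\mu^2}\Big)P+\frac{\sigma^2}{\mu^2\epsilon}
\qquad\text{and}\qquad
\frac B\tau\gtrsim\Big(\kappa\log_2(2\kappa)+\frac{\zeta^2}{\mu^2}\Big)P+\frac{\sigma^2}{\mu^2\epsilon}.
\]
\end{theorem}
The proof is in Section~\ref{pf:worst}.

The required number of calls does not involve $\tau$. The factor $\bar L^2/\mu^2$ of \eqref{eq:mer} has become $\kappa$, so the deterministic error has the optimal order whenever $\zeta^2\le\mu L$. The first bound needs no minimum buffer size. If no target accuracy is available, one may take $P=1$ and lose a squared logarithm in the exponent.

\subsection{Tracking the averaged noise}
To describe the stochastic error more finely, we also control increments of the noise.
\begin{assumption}\label{as:inc}
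For all $x,y\in X$ we have $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$. Moreover, for $s,r,t$ as in Assumption~\ref{as:mix} and all $\cF_s$-measurable $x,y\in X$,
\[
\EE\Big[\big\|\EE[\Delta_t(x)-\Delta_t(y)\mid\cF_r]\big\|^2\,\Big|\,\cF_s\Big]\le\varphi(t-r)^2\zeta^2\|x-y\|^2 .
\]
\end{assumption}
The second part follows from the assumptions of \cite{NLP} once $\zeta\ge\bar L$ (Lemma~\ref{lem:old}). Let $S(v)$ be the solution of \eqref{eq:vi} for the tilted operator $F+v$. Under strong monotonicity $S$ is well defined and $1/\mu$-Lipschitz \cite{FP}, and $S(0)=x^*$. For independent data, this map is the usual benchmark of local difficulty \cite{DR,DDJ,Kha}.

\begin{theorem}\label{thm:track}
Suppose Assumptions~\ref{as:ball}--\ref{as:inc} hold and $B=gT$ for an integer $g$. Let $M=\delta T$ be an integer with $\delta\le1/4$ and $\delta R\ge1$. On the grid $g,2g,\dots,Tg$, compute $\bar x$ by Algorithm~\ref{alg:one} from the first $M$ positions and discard the next $M$. Then run Algorithm~\ref{alg:two} with equal weights on the next $T-3M$ positions and with the last $M$ positions as its grid. Let $\bar\eps$ be the average of $\eps_t$ over the design. This takes at most $T$ calls, and
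\[
\EE\|\wh x-S(\bar\eps)\|^2\le\mathrm{Rem}:=C\Big(\kappa^2\cE(\delta R)+\frac{\zeta^2}{\mu^2\delta N}\Big)\Big(D^2\cE(\delta R)+\frac{\sigma^2}{\mu^2\delta N}\Big).
\]
\end{theorem}
The proof is in Section~\ref{pf:track}. For a fixed instance and fixed $\delta$, the remainder is $O(N^{-2})$. To leading order, the algorithm therefore behaves as if all of its noise had been evaluated at $x^*$ and averaged. What is left to optimize is the choice of samples and weights in this average.

\subsection{The exact instance-dependent risk}
For stationary data, let $\Gamma(k)=\EE\,\eps_{t+k}\eps_t^\top$. Assumption~\ref{as:mix} gives $\|\Gamma(k)\|_F\le\sigma^2\varphi(|k|)$, so $\Lambda=\sum_{k\in\mathbb Z}\|\Gamma(k)\|$ is finite.

\begin{assumption}\label{as:reg}
The sequence $(\xi_t)$ is stationary, and the following hold.
\begin{enumerate}
\item[(a)] We have $\EE\|\eps_1\|^5<\infty$. For some $C_0>0$ and $\varrho\in(0,1)$ and all $s,k\ge1$, the joint law of $(\xi_u)_{u\le s}$ and $(\eps_t)_{t\ge s+k}$ is within total variation distance $C_0\varrho^k$ of the product of their laws.
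\item[(b)] For some $\lambda>0$, we have $\Gamma_I\succeq\lambda\,\Id$ for all finite $I$.
\item[(c)] For some matrix $H\ne0$, we have $\|S(u)-S(v)-H(u-v)\|=o(\|u-v\|)$ as $u,v\to0$.
\end{enumerate}
\end{assumption}
Part (b) says that the spectral density of the noise is bounded below. Part (c) holds with $H=-\nabla F(x^*)^{-1}$ if $x^*$ is interior and $F$ is continuously differentiable near it. It also allows active constraints; see \cite{DR,DDJ} for sufficient conditions. Define
\begin{equation}\label{eq:V}
J_I=E_I^\top\Gamma_I^{-1}E_I,\qquad
V(T,B)=\min_{I\subseteq[B],\ |I|=T}\tr\big(HJ_I^{-1}H^\top\big).
\end{equation}
The eigenvalues of $\Gamma_I$ lie in $[\lambda,\Lambda]$, so those of $J_I$ lie in $[|I|/\Lambda,|I|/\lambda]$. Hence $\lambda\|H\|_F^2\le T\,V(T,B)\le\Lambda\|H\|_F^2$.

The \emph{Gaussian counterpart} of an instance has the oracle $F(x)+\eps^{\mathsf G}_t$, where $(\eps_t^{\mathsf G})$ is the centered stationary Gaussian sequence with autocovariance $\Gamma$. This noise is a function of a stationary Markov chain, namely its own history. By Lemma~\ref{lem:gauss} the counterpart again satisfies Assumptions~\ref{as:ball}--\ref{as:reg}, and it has the same $V$. We write $\EE_\theta$ for the expectation when an unknown vector $\theta$ is added to every oracle value, so that the solution becomes $S(\theta)$.

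\begin{theorem}\label{thm:exact}
Fix an instance satisfying Assumptions~\ref{as:ball}--\ref{as:reg}, and let $r_T=(\log T)/\sqrt T$. As $T\to\infty$, the following hold uniformly over $B\ge T$.
\begin{enumerate}
\item[(a)] The output of Algorithm~\ref{alg:three} satisfies
\[
\sup_{\|\theta\|\le r_T}\EE_\theta\|\wh x-S(\theta)\|^2\le(1+o(1))\,V(T,B).
\]
\item[(b)] On the Gaussian counterpart, every adaptive randomized algorithm making at most $T$ calls, even one that knows $F$ and $\Gamma$, satisfies
\[
\sup_{\|\theta\|\le r_T}\EE_\theta\|\wh x-S(\theta)\|^2\ge(1-o(1))\,V(T,B).
\]
\end{enumerate}
\end{theorem}
The proof is in Section~\ref{pf:exact}, where \eqref{eq:finite} gives a finite-sample form of part (b).

Part (a) also applies to the counterpart. Thus $V(T,B)$ is, to first order, the smallest locally uniform risk bound that can be given in terms of $X$, $F$ and the second moments of the noise. It does not require any structure in $\Gamma$.

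When the correlations are positive mixtures of exponentials, the classical argument for equal spacing \cite{Haj,Taga} evaluates $V$ in closed form. By the spectral theorem, this covers reversible chains with nonnegative spectrum. It also covers uncorrelated noise.

\begin{proposition}\label{prop:grid}
Under Assumptions~\ref{as:ball}--\ref{as:reg}, suppose $\Gamma(k)=\int_{[0,1)}p^{|k|}\,d\nu(p)$ for a positive semidefinite matrix measure $\nu$. Let $B=gT$ for an integer $g$, and let $\Sigma_g=\sum_{k\in\mathbb Z}\Gamma(kg)$. Then
\[
V(T,B)\le\frac{\tr(H\Sigma_gH^\top)}T\le\Big(1+\frac3N\Big)V(T,B).
\]
If $S$ is affine, the output in Theorem~\ref{thm:track} consequently satisfies
\[
\Lt{\wh x-x^*}\le\sqrt{\tfrac{1+3/N}{1-3\delta}\,V(T,B)}+\sqrt{\mathrm{Rem}}.
\]
\end{proposition}
The proof is in Section~\ref{pf:grid}. For $F(x)=\mu x$ on $\RR$ and $\Gamma(k)=\sigma^22^{-|k|/\tau}$, the proposition shows that $V$ has order $\sigma^2/(\mu^2N)$ when $N\ge1$. So the stochastic error in Theorem~\ref{thm:worst} has the optimal worst-case order.

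\section{Consequences for specific examples}\label{sec:cons}
In the first two examples we assume, as in \cite{NLP}, that the law of $\xi_t$ given $\cF_s$ is almost surely within total variation distance $C_{TV}\rho_{TV}^{t-s}$ of $\pi$, for some $\rho_{TV}<1$. All three corollaries are proved in Section~\ref{pf:cor}.

\subsection{Generalized linear models}
\begin{corollary}\label{cor:glm}
Assumptions~\ref{as:mix} and \ref{as:inc} hold with $\sigma=D_a\sigma_v$ and $\zeta=2L_fD_a^2$. Let $\Sigma_f=\EE f'(a_t^\top x^*)a_ta_t^\top$. If $\EE|v_t|^5<\infty$, then Algorithm~\ref{alg:three} satisfies, uniformly over $B\ge T$,
\[
\EE\|\wh x-x^*\|^2\le(1+o(1))\,\frac{\sigma_v^2\tr(\Sigma_f^{-1}\Sigma_a\Sigma_f^{-1})}T .
\]
\end{corollary}
The leading term does not depend on the mixing time, even for $B=T$. In that case the corresponding bound of \cite{NLP} carries a factor $\tau_M\log T$.

\subsection{Policy evaluation in RL}
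\begin{corollary}\label{cor:rl}
Assumptions~\ref{as:mix} and \ref{as:inc} hold. With $H=-(\nabla F)^{-1}$, the output in Theorem~\ref{thm:track} satisfies
\[
\Lt{\wh x-x^*}\le\sqrt{\tr(H\cov(\bar\eps)H^\top)}+\sqrt{\mathrm{Rem}} .
\]
If the value function lies in the span of the features, then $\cov(\bar\eps)=\Gamma(0)/((1-3\delta)T)$. In all cases, under Assumption~\ref{as:reg}(b), Algorithm~\ref{alg:three} has risk at most $(1+o(1))V(T,B)$.
\end{corollary}

\subsection{The cost of a fixed replay gap}
\begin{corollary}\label{cor:gap}
In the example of Section~\ref{sec:osc}, let $T\to\infty$ and $B/T\to\infty$, and measure risk by the supremum in Theorem~\ref{thm:exact}. Algorithm~\ref{alg:three} has risk at most $(3+o(1))/T$. Every algorithm that uses only a prescribed grid of length $T$, with any gap, has risk at least $(2-o(1))/(T\sqrt{1-p})$.
\end{corollary}
The ratio has order $\sqrt\tau$ as $p\to1$. The lower bound applies to each epoch of MER on a static buffer, and to sample skipping with the best possible gap.

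\section{Proofs}\label{sec:proofs}
We repeatedly use that the norm of a symmetric block matrix is at most the largest row sum of the norms of its blocks.

\subsection{Preliminary supporting lemmas}
\begin{lemma}\label{lem:var}
Let the elements of a finite set $I$ be at least $g$ apart. Let $U_t$ be $\cF_t$-measurable, with $\Lt{\EE[U_t\mid\cF_r]}\le a\varphi(t-r)$ for all $r\le t$ in $I$. Then, for deterministic matrices $W_t$,
\[
\EE\Big\|\sum_{t\in I}W_tU_t\Big\|^2\le\alpha a^2\sum_{t\in I}\|W_t\|^2,\qquad\text{where }\alpha=1+4\tau/g .
\]
\end{lemma}
\begin{proof}
For $r\le t$, conditioning on $\cF_r$ and applying Cauchy--Schwarz gives
\[
|\EE\langle W_rU_r,W_tU_t\rangle|\le\tfrac12(\|W_r\|^2+\|W_t\|^2)\,a^2\varphi(t-r).
\]
Sum over pairs, and use $1+2\sum_{k\ge1}\varphi(kg)\le1+\frac2g\int_0^\infty\varphi=\alpha$.
\end{proof}

\begin{lemma}\label{lem:old}
Conditions \eqref{eq:old} imply Assumption~\ref{as:mix} with the parameters \eqref{eq:tau}. If $\tF(\cdot,\xi)$ is $(\bar L-L)$-Lipschitz, they also imply the inequality for increments in Assumption~\ref{as:inc} for any $\zeta\ge\bar L$.
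\end{lemma}
\begin{proof}
For $u\ge\tau$ we have $\rho^{u-1}\le(\rho^{\tau-1})^{\lfloor u/\tau\rfloor}$. Hence $C_M\rho^{u-1}\le\sigma\varphi(u)$ and $C_B\rho^{u-1}\le\mu\varphi(u)$. This proves both claims when $t-r\ge\tau$. Otherwise $\varphi(t-r)=1$, and by Jensen's inequality we may drop the conditioning on $\cF_r$. Since $t-s\ge\tau$, adding variance and squared bias gives
\[
\EE[\|\Delta_t(x)\|^2\mid\cF_s]\le(\tfrac12+\tfrac14)(\sigma+\zeta\|x-x^*\|)^2 .
\]
For the increments, use $\|\Delta_t(x)-\Delta_t(y)\|\le\bar L\|x-y\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}\label{pf:worst}
Let $g=\lfloor B/T\rfloor$. Replacing $B$ by $gT\ge B/2$ changes $N$ and $R$ by at most a factor of two. So assume $B=gT$, which gives $\alpha/T\le4/N$. Put
\[
b_*=\max\Big\{1,\ \frac{32\alpha\zeta^2}{\mu L},\ \frac{\tau\log_2(2\kappa)}g\Big\}.
\]

\subsubsection{One step with a large batch}
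Consider a step $x\to y\to x^+$ with $b\ge b_*$. Write its two batches as $F(x)+u$ and $F(y)+v$, and let $\eta=1/(2L)$. The projections satisfy
\begin{align*}
2\eta\langle F(y)+v,x^+-x^*\rangle&\le\|x-x^*\|^2-\|x^+-x^*\|^2-\|x-x^+\|^2,\\
2\eta\langle F(x)+u,y-x^+\rangle&\le\|x-x^+\|^2-\|y-x^+\|^2-\|x-y\|^2 .
\end{align*}
Adding these, and using Young's inequality and then \eqref{eq:basic}, we get
\begin{align*}
\|x^+-x^*\|^2&\le\|x-x^*\|^2-2\eta\langle F(y)+v,y-x^*\rangle-\|x-y\|^2+\eta^2\|F(y)-F(x)+v-u\|^2\\
&\le\|x-x^*\|^2-2\eta\mu\|y-x^*\|^2-\tfrac14\|x-y\|^2-2\eta\langle v,y-x^*\rangle+3\eta^2(\|u\|^2+\|v\|^2).
\end{align*}
Let $e,f,e_+$ be the $L_2$ distances from $x,y,x^+$ to $x^*$. Let $s$ be the last position consumed before the second batch, and put $\bar v=\EE[v\mid\cF_s]$. Since $y$ is $\cF_s$-measurable,
\[
-2\eta\EE\langle v,y-x^*\rangle\le\eta\mu f^2+(\eta/\mu)\Lt{\bar v}^2 .
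\]
Also $\eta\mu=1/(2\kappa)$ and $e^2\le2f^2+2\Lt{x-y}^2$, so $\eta\mu f^2+\frac14\Lt{x-y}^2\ge(e^2+f^2)/(8\kappa)$. Therefore
\begin{equation}\label{eq:step}
e_+^2\le e^2-\frac{e^2+f^2}{8\kappa}+\frac3{4L^2}\big(\Lt u^2+\Lt v^2\big)+\frac\kappa{2L^2}\Lt{\bar v}^2 .
\end{equation}
Set $w=bg/\tau\ge\log_2(2\kappa)\ge1$. Every evaluated sample lies more than $bg\ge\tau$ positions after the time at which its query point was determined. Assumption~\ref{as:mix} and Lemma~\ref{lem:var} thus give
\[
\Lt u^2\le\frac\alpha b(\sigma+\zeta e)^2,\qquad\Lt v^2\le\frac\alpha b(\sigma+\zeta f)^2,\qquad\Lt{\bar v}\le\varphi(bg)(\sigma+\zeta f).
\]
Moreover $\varphi(bg)^2\le4\cdot2^{-w}2^{-w}\le2/(\kappa w)\le\alpha/(2\kappa b)$. So the noise terms in \eqref{eq:step} total at most $\frac{\alpha}{L^2b}(4\sigma^2+2\zeta^2(e^2+f^2))$. Since $2\alpha\zeta^2/(L^2b)\le1/(16\kappa)$,
\[
e_+^2\le\Big(1-\frac1{16\kappa}\Big)e^2+\frac{4\alpha\sigma^2}{L^2b}.
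\]
A round with $b\ge b_*$ consequently takes a mean squared error $e^2$ to at most
\begin{equation}\label{eq:round}
\frac{e^2}4+\frac{64\alpha\sigma^2}{\mu Lb}.
\end{equation}

\subsubsection{Combining the levels}
We have $2^j>T/(40K)\ge T/(1320\kappa)$. Comparing with each term of $b_*$ gives $2^j/b_*\ge c_1R$, where $c_1=1/(1320\cdot128)$. All iterates lie in $X_0$, so the squared error never exceeds $D^2$. This proves the theorem if $c_1R<1$, since $\cE(R)$ is then bounded below for $c\le c_1$.

Otherwise, let $i_*=\lfloor\log_2(c_1R)\rfloor$. The levels $i\le i_*$ exist and have $b\ge b_*$. The error on entering level $i_*$ is at most $D^2$, and at least $i$ rounds follow level $i$. Iterating \eqref{eq:round} yields
\[
\EE\|\wh x-x^*\|^2\le D^24^{-\sum_{i\le i_*}n_i}+\sum_{i=0}^{i_*}4^{-i}\cdot\frac43\cdot\frac{64\alpha\sigma^22^i}{\mu L2^j}.
\]
The last sum is at most $C\alpha\sigma^2/(\mu^2T)\le4C\sigma^2/(\mu^2N)$. For small enough $c\le c_1/2$ we have $2^{i_*}/(i_*+1)^2\ge cR/\log^2(2+R)$. If $P\le cR$, then $\lceil\log_2P\rceil\le i_*$, which contributes at least $P$ further rounds. The first term is therefore at most $D^2\cE(R)$. The final assertion follows because its hypotheses give $P\le cR$ and $N\ge2C\sigma^2/(\mu^2\epsilon)$. \qed

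\subsection{Proof of Theorem~\ref{thm:track}}\label{pf:track}
For a pilot point $\bar x$ and a design $W$, define
\[
\eps_W=\sum_tW_t\eps_t,\qquad q=\sum_tW_t(\Delta_t(\bar x)-\eps_t),\qquad z=S(\eps_W+q).
\]
Note that $\wh F=F(\bar x)+\eps_W+q$. Suppose that $\bar x$ and $W$ are $\cF_{s_0}$-measurable, and that the positions of $W$ are at least $s_0+\tau$ and at least $g$ apart. Assumption~\ref{as:inc} and Lemma~\ref{lem:var}, applied conditionally, give
\begin{equation}\label{eq:q}
\EE[\|q\|^2\mid\cF_{s_0}]\le\alpha\zeta^2\|\bar x-x^*\|^2\sum_t\|W_t\|^2 .
\end{equation}

\begin{lemma}\label{lem:anchor}
Let the grid of Algorithm~\ref{alg:two} have origin $s$, gap $g$ and length $M$, and let $\bar x$ and $W$ be $\cF_s$-measurable. Let $N',R'$ be the values of $N,R$ for $(T,B)=(M,gM)$. The output $x'$ satisfies
\[
\EE[\|x'-z\|^2\mid\cF_s]\le\chi\|z-\bar x\|^2,\qquad\text{where }\chi=C\Big(\kappa^2\cE(R')+\frac{\zeta^2}{\mu^2N'}\Big).
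\]
\end{lemma}
\begin{proof}
Condition on $\cF_s$. The point $z$ solves the VI on $X$ for $G=F-F(\bar x)+\wh F$, and $G(\bar x)=\wh F$. Let $y=\Pi_X(\bar x-\wh F/L)$, so that $d=\|\bar x-y\|$. Strong monotonicity and the optimality conditions for $z$ and $y$ give
\[
\mu\|y-z\|^2\le\langle G(y),y-z\rangle\le\langle G(y)-G(\bar x)-L(y-\bar x),y-z\rangle\le2Ld\|y-z\|.
\]
Thus $\|z-\bar x\|\le(1+2\kappa)d$, and $z\in Z$. Since $z=\Pi_X(z-G(z)/L)$, we also have $\|y-z\|\le2\|\bar x-z\|$. So $d\le3\|\bar x-z\|$, and $Z$ has diameter at most $18\kappa\|\bar x-z\|$.

The noise of $\widetilde G$ is $\Delta_t(x)-\Delta_t(\bar x)$. By Assumption~\ref{as:inc}, it satisfies Assumption~\ref{as:mix} conditionally, with $z$ in place of $x^*$ and $\zeta\|z-\bar x\|$ in place of $\sigma$. The proof of Theorem~\ref{thm:worst} used only that assumption, condition \eqref{eq:basic}, and the diameter of a convex set containing the solution. Applying it to $G$ on $Z$ gives the claim.
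\end{proof}

In Theorem~\ref{thm:track}, both short grids have parameters $\delta N$ and $\delta R$. The condition $\delta R\ge1$ implies $gM\ge\tau$ and $\zeta^2\le\mu^2N$. Let $\beta=D^2\cE(\delta R)+\sigma^2/(\mu^2\delta N)$. The design has $\alpha\sum_t\|W_t\|^2\le16/N$. So Theorem~\ref{thm:worst}, Lemma~\ref{lem:var} and \eqref{eq:q} give
\[
\EE\|\bar x-x^*\|^2\le C\beta,\qquad\EE\|\bar\eps\|^2\le16\sigma^2/N,\qquad\EE\|q\|^2\le C\zeta^2\beta/N.
\]
Since $\|z-\bar x\|\le\|\bar x-x^*\|+(\|\bar\eps\|+\|q\|)/\mu$, we get $\EE\|z-\bar x\|^2\le C\beta$. Now combine Lemma~\ref{lem:anchor} with $\|z-S(\bar\eps)\|\le\|q\|/\mu$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}
In this section $O(\cdot)$ and $o(\cdot)$ may depend on the instance. They are uniform over $B\ge T$ and $\|\theta\|\le r_T$, and $T$ is sufficiently large. Write $V=V(T,B)$ and
\[
J(\omega)=\sum_A\omega_AJ_A,\qquad\Phi(\omega)=\tr(HJ(\omega)^{-1}H^\top),\qquad Q(W)=\tr(HW\Gamma_IW^\top H^\top).
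\]

\subsubsection{Short patterns suffice}
The key step is that any subset of the buffer can be replaced by a mixture of short patterns, with almost no loss of information.
\begin{lemma}\label{lem:patterns}
The set $\Omega$ is nonempty, and $\min_\Omega\Phi\le(1+o(1))V$.
\end{lemma}
\begin{proof}
Let $I$ attain the minimum in \eqref{eq:V}. For each offset $a\in[m]$, partition $\mathbb Z$ into the windows $a+km+[m]$, $k\in\mathbb Z$. Obtain $\Gamma^{(a)}$ from $\Gamma_I$ by zeroing the blocks that join different windows. This matrix is block diagonal and positive definite.

The average $\bar\Gamma=\frac1m\sum_a\Gamma^{(a)}$ has blocks $(1-|t-u|/m)_+\Gamma(t-u)$. Hence
\[
\|\bar\Gamma-\Gamma_I\|\le\frac1m\sum_k|k|\,\|\Gamma(k)\|=:\lambda\epsilon_m,
\]
where $\epsilon_m=O(1/m)$. It follows that $\bar\Gamma\preceq(1+\epsilon_m)\Gamma_I$. The matrix inverse is operator convex and order reversing, so
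\begin{equation}\label{eq:convex}
\frac1m\sum_a(\Gamma^{(a)})^{-1}\succeq\bar\Gamma^{-1}\succeq\frac{\Gamma_I^{-1}}{1+\epsilon_m}.
\end{equation}
Let $\omega^*_A$ be the number of windows in which $I$ has pattern $A$, averaged over the offsets. Multiplying \eqref{eq:convex} by $E_I^\top$ and $E_I$ gives $J(\omega^*)\succeq J_I/(1+\epsilon_m)$. Also $\sum_A\omega_A^*|A|=T$ and $\sum_A\omega^*_A\le B/m+2$. Therefore $\beta\omega^*\in\Omega$ for
\[
\beta=\min\Big\{1-\frac{(n+3)M}T,\ \frac{B-5M}{(m+\ell)(B/m+2)}\Big\}=1-o(1),
\]
and $\Phi(\beta\omega^*)\le(1+\epsilon_m)V/\beta$.
\end{proof}

\subsubsection{The learned design}
\begin{lemma}\label{lem:learn}
In Algorithm~\ref{alg:three}, both $\Lt{\bar x-S(\theta)}$ and $\Lt{\bar x-x^*}$ are $O(M^{-1/2})$. The design is $\cF_{3M}$-measurable and satisfies
\[
\|W\|_F^2\le(\log T)/T,\qquad\EE\|W\|_F^2=O(1/T),\qquad\EE Q(W)\le(1+o(1))V .
\]
\end{lemma}
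\begin{proof}
\emph{Estimating $H$.} For small $v$ we have $S(v)\in X_0$, and the oracle $\tF+v$ satisfies Assumption~\ref{as:mix} about $S(v)$ with noise level $\sigma+\zeta\|v\|/\mu$. By Theorem~\ref{thm:worst}, each run in step 1 has $L_2$ error $O(M^{-1/2})$. Since $r_T=o(M^{-1/2})$, the claims about $\bar x$ follow. Assumption~\ref{as:reg}(c) then gives
\[
\Lt{\wh H-H}=O(T^{1/4}M^{-1/2})+o(1)=o(1).
\]

\emph{Estimating $\Gamma$.} Assumption~\ref{as:inc} and Lemma~\ref{lem:var} give $\Lt{Y_t-\bar Y-\eps_t}=O(M^{-1/2})$. So replacing $Y_t-\bar Y$ by $\eps_t$ changes $\wh\Gamma(k)$ by $O(M^{-1/2})$ in $L_1$.

Davydov's inequality \cite[Corollary A.2]{HH} states that $|\cov(U,U')|\le8a^{1-2/p}\|U\|_{L_p}\|U'\|_{L_p}$ for $p>2$, where $a$ is the strong mixing coefficient of $U$ and $U'$. This coefficient is bounded by the total variation distance in Assumption~\ref{as:reg}(a). Taking $p=5/2$, entries of $\eps_{t+k}\eps_t^\top$ and $\eps_{u+k}\eps_u^\top$ have covariance $O(\varrho^{(|t-u|-k)_+/5})$. Hence $\EE\|\wh\Gamma(k)-\Gamma(k)\|=O(\sqrt{m/M})$ for $|k|<m$. By Markov's inequality, the event
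\[
\mathcal G=\Big\{\sum_{|k|<m}\|\wh\Gamma(k)-\Gamma(k)\|\le T^{-1/8}\Big\}
\]
has probability $1-O(T^{-1/8})$.

\emph{The design on $\mathcal G$.} On this event $\wh\Gamma_A\succeq(\lambda/2)\Id$ and $\|E_A^\top\wh\Gamma_A^{-1}E_A-J_A\|=O(|A|T^{-1/8})$ for all patterns. For every $\omega\in\Omega$ we have $J(\omega)\succeq\frac T{2\Lambda}\Id$. Both $\wh J(\omega)$ and $\wh J(\lfloor\omega\rfloor)$ are within $O(T^{7/8}+m2^m)=o(T)$ of $J(\omega)$. Their inverses are therefore within $o(1/T)$ of $J(\omega)^{-1}$. In particular,
\begin{equation}\label{eq:plug}
T\sup_\Omega|\wh\Phi-\Phi|\le o(1)+O(\|\wh H^\top\wh H-H^\top H\|).
\end{equation}
Let $W$ be the design of step 4, with support $I$. Let $\Gamma^\circ$ be block diagonal, with a block $\wh\Gamma_A$ for each window of pattern $A$. By the definition of the weights,
\[
W\Gamma^\circ W^\top=\wh J(\lfloor\wh\omega\rfloor)^{-1}.
\]
Taking traces gives $\|W\|_F^2=O(1/T)$, so step 5 keeps this design. Selected positions in different windows are more than $\ell$ apart, so
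\[
\|\Gamma_I-\Gamma^\circ\|\le T^{-1/8}+\sum_{|k|>\ell}\|\Gamma(k)\|=o(1).
\]
Thus $Q(W)=\Phi(\wh\omega)+o(1/T)\le\min_\Omega\Phi+2\sup_\Omega|\wh\Phi-\Phi|+o(1/T)$.

\emph{Taking expectations.} The right side of \eqref{eq:plug} has expectation $o(1)$. Step 5 ensures $\|W\|_F^2\le(\log T)/T$ in all cases. Hence the complement of $\mathcal G$ contributes $o(1/T)$ to both $\EE\|W\|_F^2$ and $\EE Q(W)$. Lemma~\ref{lem:patterns} and the bound $TV\ge\lambda\|H\|_F^2>0$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:third}
For a deterministic design supported on $t\ge\tau$, we have $\|\eps_W\|_{L_3}=O(\|W\|_F)$.
\end{lemma}
\begin{proof}
Let $d_{t,k}=\EE[\eps_t\mid\cF_{t-k}]-\EE[\eps_t\mid\cF_{t-k-1}]$ for $0\le k<t$, and $d_{t,k}=0$ for $k\ge t$. Then $\eps_t=\sum_kd_{t,k}$. We have $\Lt{d_{t,k}}\le\sigma\varphi(k)$ and $\|d_{t,k}\|_{L_4}=O(1)$, so H\"older's inequality gives $\|d_{t,k}\|_{L_3}=O(\varphi(k)^{1/3})$.

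For fixed $k$, the terms $U_t=W_td_{t,k}$ are martingale differences. Burkholder's inequality \cite[Theorem 2.10]{HH}, applied coordinatewise and followed by Minkowski's inequality, gives $\|\sum_tU_t\|_{L_3}^2=O(\sum_t\|U_t\|_{L_3}^2)$. Hence $\|\sum_tU_t\|_{L_3}=O(\varphi(k)^{1/3}\|W\|_F)$, which is summable in $k$.
\end{proof}

\subsubsection{Proof of part (a)}
Let $x'$ be the output of Algorithm~\ref{alg:two} in step 6. For the tilted oracle, Lemma~\ref{lem:anchor} holds with $z=S(\theta+\eps_W+q)$ and $\chi=O(1/M)$. Write $\wedge$ for the minimum. Since $S(\theta)\in X_0$ and $\wh x=\Pi_{X_0}(x')$,
\begin{equation}\label{eq:three}
\|\wh x-S(\theta)\|\le\frac{\|q\|}\mu+\big(D\wedge\|x'-z\|\big)+\big(D\wedge\|S(\theta+\eps_W)-S(\theta)\|\big).
\end{equation}
By \eqref{eq:q} with $s_0=3M$ and $g=1$, and by Lemma~\ref{lem:learn}, we have $\EE\|q\|^2=O(\log T/(TM))=o(1/T)$. Next, $\|z-\bar x\|\le\|\bar x-S(\theta)\|+(\|q\|+\|\eps_W\|)/\mu$. So Lemma~\ref{lem:anchor} and the conditional Jensen inequality give
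\begin{equation}\label{eq:second}
\EE\big[D^2\wedge\|x'-z\|^2\big]\le\EE\big[D^2\wedge\chi\|z-\bar x\|^2\big]\le O(M^{-2})+\EE\big[D^2\wedge(3\chi\|\eps_W\|^2/\mu^2)\big].
\end{equation}

The last integrand in \eqref{eq:second} and the square of the last term in \eqref{eq:three} are $[0,D^2]$-valued functions of $W$ and $(\eps_t)_{t>4M}$. By Assumption~\ref{as:reg}(a), we may compute their expectations with these two objects independent, at a cost of $D^2C_0\varrho^M=o(1/T)$. Under the product law, Lemmas~\ref{lem:learn} and \ref{lem:third} give
\[
\EE\|\eps_W\|^2=O(1/T),\qquad\EE\|\eps_W\|^3=o(1/T),\qquad\EE\|H\eps_W\|^2=\EE Q(W)\le(1+o(1))V.
\]
Since $M^{-2}\le T^{-3/2}$, the bound \eqref{eq:second} is $o(1/T)$.

Finally, fix $\epsilon>0$. By Assumption~\ref{as:reg}(c) and the Lipschitz property of $S$, there is $u>0$ such that, for all $\|\theta\|\le u$ and all $v$,
\[
\|S(\theta+v)-S(\theta)-Hv\|^2\le\epsilon\|v\|^2+\frac{4\|v\|^3}{\mu^2u}.
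\]
Here the first term covers $\|v\|\le u$ and the second covers $\|v\|>u$. As $\epsilon$ is arbitrary, the left side at $v=\eps_W$ has expectation $o(1/T)$ under the product law. Taking $L_2$ norms in \eqref{eq:three} yields $\Lt{\wh x-S(\theta)}\le\sqrt V+o(T^{-1/2})$, which is part (a). \qed

\subsubsection{Proof of part (b)}
Let $a,r>0$ and $\vartheta\sim\mathcal N(0,a^2\Id)$. We show that, for every $T\le B$ and every algorithm,
\begin{equation}\label{eq:finite}
\sup_{\|\theta\|\le r}\big(\EE_\theta\|\wh x-S(\theta)\|^2\big)^{1/2}
\ge\sqrt{\frac V{1+\Lambda/(a^2T)}}-\Lt{S(\vartheta)-x^*-H\vartheta}-\frac2\mu\Lt{\vartheta\,\one\{\|\vartheta\|>r\}}.
\end{equation}
Project the output onto the ball of radius $r/\mu$ about $x^*$. This does not increase the left side. Now draw the tilt from the prior $\vartheta$, independently of the noise. When $\|\vartheta\|>r$, the error is at most $2\|\vartheta\|/\mu$. By the triangle inequality it remains to prove that
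\begin{equation}\label{eq:bayes}
\EE\|\wh x-x^*-H\vartheta\|^2\ge\frac V{1+\Lambda/(a^2T)}.
\end{equation}

Fix the internal randomness of the algorithm. A call at position $t$ reveals only $Y_t=\vartheta+\eps_t^{\mathsf G}$. By revealing more positions if needed, we may assume that exactly $T$ distinct ones are seen. For a fixed set $I$, let $\mathcal A_I$ be the event that these positions form $I$. One can decide whether $\mathcal A_I$ occurs from $Y_I=(Y_t)_{t\in I}$ alone, by running the algorithm until it stops or requests a position outside $I$. On $\mathcal A_I$, the output is also a function of $Y_I$. Given $Y_I$, the vector $\vartheta$ is Gaussian with the deterministic covariance $(J_I+a^{-2}\Id)^{-1}$. Therefore
\[
\EE\big[\one_{\mathcal A_I}\|\wh x-x^*-H\vartheta\|^2\big]\ge\mathbb P(\mathcal A_I)\tr\big(H(J_I+a^{-2}\Id)^{-1}H^\top\big).
\]
Since $J_I\succeq(T/\Lambda)\Id$, we have $J_I+a^{-2}\Id\preceq(1+\Lambda/(a^2T))J_I$. Summing over $I$ proves \eqref{eq:bayes}.

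Take $r=r_T$ and $a^2=u/T$ in \eqref{eq:finite}, with $u$ fixed. Both subtracted terms are $o(T^{-1/2})$ by dominated convergence, using Assumption~\ref{as:reg}(c) for the first. Let $T\to\infty$ and then $u\to\infty$. \qed

\subsubsection{The Gaussian counterpart satisfies the assumptions}
\begin{lemma}\label{lem:gauss}
Taking $\xi_t=\eps_t^{\mathsf G}$, the Gaussian counterpart satisfies Assumptions~\ref{as:ball}--\ref{as:reg} with the same $\sigma,\tau,\lambda,H$ and with $\zeta=0$.
\end{lemma}
\begin{proof}
Only the two mixing conditions need proof. For Gaussian variables, $\EE[\eps^{\mathsf G}_t\mid\eps_1^{\mathsf G},\dots,\eps_r^{\mathsf G}]$ is the best linear predictor. Its $L_2$ norm equals that of the best linear predictor of $\eps_t$ from $\eps_1,\dots,\eps_r$, which is at most $\Lt{\EE[\eps_t\mid\cF_r]}$. This gives Assumption~\ref{as:mix}.

For finite sets $I\subseteq[s]$ and $I'\subseteq[s+k,\infty)$, let $\Gamma_{I',I}$ be the cross-covariance and put $U=\Gamma_{I'}^{-1/2}\Gamma_{I',I}\Gamma_I^{-1/2}$. Then $\|U\|_F^2\le\lambda^{-2}\sum_{i\ge k}i\|\Gamma(i)\|_F^2$, which decays geometrically in $k$. The Kullback--Leibler divergence of the joint law from the product law is $-\frac12\log\det(\Id-UU^\top)$. This is at most $\|U\|_F^2$ once $\|U\|_F^2\le1/2$. Pinsker's inequality and a supremum over $I'$ give Assumption~\ref{as:reg}(a).
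\end{proof}

\subsection{Proof of Proposition~\ref{prop:grid}}\label{pf:grid}
Let $I$ have $T$ elements with consecutive gaps $d_1,\dots,d_{T-1}$. For $|p|<1$, let $K_p=(p^{|t-u|})_{t,u\in I}$. If $y$ has covariance $K_p$, then $y_1$ and the innovations $y_{i+1}-p^{d_i}y_i$ are uncorrelated, with variances $1$ and $1-p^{2d_i}$. Hence
\begin{equation}\label{eq:ar}
\one^\top K_p^{-1}\one=1+\sum_ih_p(d_i),\qquad h_p(d)=\frac{1-p^d}{1+p^d}.
\end{equation}
For $p\in[0,1)$, the function $h_p$ is concave and nondecreasing on $[0,\infty)$, with $h_p(0)=0$. Since $\sum_id_i\le gT$, the right side of \eqref{eq:ar} is at most $1+Th_p(g)$.

The decay of $\Gamma$ forces $\nu$ to be supported on $[0,2^{-1/\tau}]$. On that interval,
\[
\frac1{h_p(g)}\le\coth\frac{g\log2}{2\tau}\le1+\frac{3\tau}g,\qquad\text{so}\qquad1+Th_p(g)\le\Big(1+\frac3N\Big)Th_p(g).
\]
By Cauchy--Schwarz, $K_p\succeq\one\one^\top/(\one^\top K_p^{-1}\one)$. Using $\Gamma_I=\int K_p\otimes d\nu(p)$ and $\Sigma_g=\int h_p(g)^{-1}d\nu(p)$, we obtain
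\[
\Gamma_I\succeq\frac{E_I\Sigma_gE_I^\top}{(1+3/N)T}.
\]
Multiplying by $J_I^{-1}E_I^\top\Gamma_I^{-1}$ on the left and its transpose on the right gives $J_I^{-1}\succeq\Sigma_g/((1+3/N)T)$. This is the second inequality.

Every $\Gamma(k)$ is positive semidefinite, so the average over a grid of gap $g$ and length $T'$ has covariance at most $\Sigma_g/T'$. With $T'=T$, the Gauss--Markov theorem gives the first inequality. With $T'=(1-3\delta)T$ and $S(\bar\eps)=x^*+H\bar\eps$, Theorem~\ref{thm:track} gives the last claim. \qed

\subsection{Proofs of the corollaries}\label{pf:cor}
In the first two examples, $\tF(\cdot,\xi)$ has a uniform Lipschitz constant $\widetilde L$, equal to $L_fD_a^2$ for GLMs. Choose $\tau$ so that $C_{TV}\rho_{TV}^u\le\varphi(u)/2$ for all $u\ge\tau$. A function of $\xi_t$ bounded in norm by $b$ then has conditional bias at most $b\varphi(u)$ at lag $u\ge\tau$. This gives Assumption~\ref{as:inc} with $\zeta=2\widetilde L$, and reduces Assumption~\ref{as:mix} to the case $x=x^*$. The Markov property turns the total variation bound into the mixing condition of Assumption~\ref{as:reg}(a).

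\paragraph{Corollary~\ref{cor:glm}.}
The noise $\eps_t=-a_tv_t$ is a martingale difference sequence with $\Lt{\eps_t}\le D_a\sigma_v$. So Assumption~\ref{as:mix} holds, and $\Gamma(k)=\sigma_v^2\Sigma_a\one\{k=0\}$. The operator $F$ is continuously differentiable, so $H=-\Sigma_f^{-1}$. Every $I$ of size $T$ has $J_I^{-1}=\sigma_v^2\Sigma_a/T$. Apply Theorem~\ref{thm:exact}(a). \qed

\paragraph{Corollary~\ref{cor:rl}.}
The noise is bounded, so Assumption~\ref{as:mix} holds with $\sigma=\operatorname{ess\,sup}\|\eps_1\|$. We have $S(v)=x^*+Hv$, and Theorems~\ref{thm:track} and \ref{thm:exact}(a) apply. If the value function lies in the span of the features, the Bellman equation gives $\EE[\eps_t\mid\cF_{t-1}]=0$, so $\Gamma(k)=0$ for $k\ne0$. \qed

\paragraph{Corollary~\ref{cor:gap}.}
This instance is its own Gaussian counterpart and has $H=-\Id$. Assumption~\ref{as:mix} holds once $p^\tau\le1/2$, and the spectral density is positive. Assumption~\ref{as:reg}(a) follows as in Lemma~\ref{lem:gauss}.

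The average of two adjacent samples has total variance $(1+p)/2+1/2\le3/2$. Since $B/T\to\infty$, the buffer holds $\lfloor T/2\rfloor$ such pairs whose separation tends to infinity. Averaging them and applying the Gauss--Markov theorem shows $V\le(3+o(1))/T$. Theorem~\ref{thm:exact}(a) gives the first claim.

For a grid $I$ with gap $g$, let $h=h_p(g)\in[h_p(1),1]$. By \eqref{eq:ar},
\[
J_I=\diag\Big(1+(T-1)h,\ (1-p)\big(1+(T-1)h^{\pm1}\big)\Big),
\]
with exponent $+1$ for even $g$ and $-1$ for odd $g$. In both cases, uniformly in $g$,
\[
T\tr J_I^{-1}\ge(1-o(1))\Big(\frac1h+\frac h{1-p}\Big)\ge\frac{2-o(1)}{\sqrt{1-p}}.
\]
For algorithms confined to $I$, the proof of Theorem~\ref{thm:exact}(b) applies with $\tr J_I^{-1}$ in place of $V$. \qed

\section{Discussion}\label{sec:disc}
A memory buffer allows linear dependence on the condition number and the optimal worst-case stochastic error without knowledge of the mixing time. At the level of individual instances, choosing what to replay is a design problem for the noise at the solution. Short patterns learned from a vanishing fraction of the budget solve this problem to first order.

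Three questions remain. First, Theorem~\ref{thm:exact}(a) is asymptotic. Our finite-sample bounds with the sharp constant cover only the setting of Proposition~\ref{prop:grid}. Second, the lower bound concerns guarantees based on second moments. Its Gaussian instance satisfies our mean-square assumptions, but in general not the almost sure bias bound in \eqref{eq:old}. On a particular non-Gaussian chain, a rule that reacts to the values it reads may do better than $V(T,B)$. Third, we do not claim that the part of the buffer requirement in Theorem~\ref{thm:worst} that is proportional to $P$ is optimal.

\end{document}
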